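# A Short Proof for the Decorrelated Score Test in High Dimensional Proportional Hazards Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Fang, Ning and Liu that the decorrelated score of a high dimensional Cox model is asymptotically normal. Risk-set averages enter the partial likelihood only at failure times, and the intensity of those times cancels their random denominator. Hoeffding's lemma, applied at one fixed time, then controls the gradient, the Hessian and the remainder in the central limit theorem together. We use no empirical process theory, exponential martingale inequality, V-statistic inequality or imported oracle inequality. The proof also dispenses with the compatibility assumption and weakens the scaling condition from $s^3\log d=o(\sqrt n)$ to $s^2\log d=o(\sqrt n)$.

## 1 Introduction

The proportional hazards model (Cox, 1972) relates a censored failure time to $d$ covariates, which may vary with time. Andersen and Gill (1982) develop its large sample theory for fixed $d$. When $d$ exceeds the sample size $n$, Huang et al. (2013) prove error bounds for the Lasso. Fang, Ning and Liu (2014) test a single coefficient by subtracting from its score an estimated projection onto the nuisance scores. Their main result, Theorem 4.4, states that this decorrelated score is asymptotically normal under the null hypothesis.

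Ning and Liu (2017) reduce results of this kind to conditions on the gradient, the Hessian and the initial estimators. In the Cox model the work lies in verifying such conditions, because the derivatives of the partial likelihood involve ratios of sums over a changing risk set.

Earlier papers handle these ratios in two ways. The first is to control them uniformly in time. Fang, Ning and Liu (2014) do so by entropy bounds. Their proof rests on eight technical lemmas, a strong embedding and the oracle inequality of Huang et al. (2013). Yu, Bradic and Samworth (2021), who allow unbounded follow-up, obtain uniform control for Lipschitz covariate paths. The second way, closest to ours, splits the Hessian into a martingale, an independent sum and a quadratic remainder (Huang et al., 2013, Section 4; see also Bayle, Fan and Lou, 2023). Huang et al. bound these pieces by an exponential martingale inequality, Hoeffding's inequality and a V-statistic inequality, with a separate lower bound on the random denominator. Related procedures for time independent covariates are studied by Kong et al. (2021), Xia, Nan and Li (2023) and Fan et al. (2026).

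We replace this machinery with one elementary estimate, Lemma B.1. Consider the amount by which a risk-set average exceeds a threshold, summed over the failure times. Taking its expectation multiplies the ratio by its own denominator. What remains is the positive part of an i.i.d. average with negative mean, at a fixed time, and this is exponentially small. A single application gives all three probabilistic inputs of the theorem. The rest of the proof is deterministic.

To our knowledge this lemma and this use of it are new. The other ingredients are known. Hjort and Pollard (1993) observe that pointwise convergence in time can replace uniform convergence when $d$ is fixed. We split the leading term as Fang, Ning and Liu (2014) do, and apply the martingale isometry to the remainder as Yu, Bradic and Samworth (2021) do. The cone arguments follow Candès and Tao (2007), Bickel, Ritov and Tsybakov (2009) and van de Geer and Bühlmann (2009), and the localization by convexity follows van de Geer (2008). We give these steps in full.

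Section 2 describes the model, and Section 3 recalls the test statistics. Section 4 states the results, which are discussed in Section 5. Appendix A contains their proofs, and Appendix B proves the technical lemma.

## 2 Background

We write $\|a\|_q$ for the $\ell_q$ norm of a vector, $\|a\|_0$ for its number of nonzero entries, and $a_{\mathcal S}$ for its restriction to an index set $\mathcal S$. Let $a^{\otimes2}=aa^T$ and $x_+=\max(x,0)$. The distribution of the data may depend on $n$, but constants do not. We work in the high dimensional regime $d\to\infty$ (bounded $d$ is covered by Remark A.2) and put
$$r=\sqrt{n^{-1}\log d}.$$

### 2.1 Cox's Proportional Hazards Model

We observe $n$ i.i.d. subjects on $[0,\tau]$, and all time integrals are over this interval. Subject $i$ has a follow-up time $W_i$, a failure indicator $\Delta_i$ and a predictable covariate process $X_i(t)\in\mathbb R^d$. Define
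$$N_i(t)=\mathbf 1\{W_i\le t,\ \Delta_i=1\},\qquad Y_i(t)=\mathbf 1\{W_i\ge t\},\qquad \rho_i(t)=Y_i(t)e^{X_i(t)^T\beta^*},$$
and $N_\bullet=\sum_iN_i$, so that $N_\bullet(\tau)\le n$. As in Fang, Ning and Liu (2014), we assume throughout that $\mathbb P\{Y_1(\tau)=1\}\ge C_\tau>0$.

Under the Cox model with non-informative censoring, $N_i$ has intensity $\rho_i(t)\lambda_0(t)$. With $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$, the processes $M_i(t)=N_i(t)-\int_0^t\rho_i\,d\Lambda_0$ are orthogonal martingales in the filtration of the whole sample. Hence, for bounded predictable processes $\phi_i$,
$$\mathbb E\int\phi_i\,dN_i=\mathbb E\int\phi_i\rho_i\,d\Lambda_0,\qquad \mathbb E\Big(\sum_i\int\phi_i\,dM_i\Big)^2=\mathbb E\sum_i\int\phi_i^2\,dN_i. \tag{2.1}$$
These textbook identities (Fleming and Harrington, 1991, Chapter 2) are the only martingale facts we use.

### 2.2 Penalized Estimation

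The negative log-partial likelihood is
$$\mathcal L(\beta)=-\frac1n\sum_i\int X_i^T\beta\,dN_i+\frac1n\int\log\Big(\sum_iY_ie^{X_i^T\beta}\Big)dN_\bullet .$$
The Lasso estimator $\widehat\beta$ is any minimizer of $\mathcal L(\beta)+\lambda\|\beta\|_1$.

**Assumption 2.1.** Almost surely, $\|X_i(t)-X_{i'}(t)\|_\infty\le C_X$ for all $i,i'$ and $t$.

**Additional Notations.** Define the centered covariates, their population covariance and the Fisher information by
$$Z_i(t)=X_i(t)-\frac{\mathbb E\{\rho_1(t)X_1(t)\}}{\mathbb E\rho_1(t)},\qquad V(t)=\frac{\mathbb E\{\rho_1(t)Z_1(t)^{\otimes2}\}}{\mathbb E\rho_1(t)},\qquad H^*=\mathbb E\int V\,dN_1 .$$
The risk-set average of processes $f_1,\dots,f_n$ is
$$\bar f(t,\beta)=\frac{\sum_iY_i(t)e^{X_i(t)^T\beta}f_i(t)}{\sum_iY_i(t)e^{X_i(t)^T\beta}},$$
with $0/0=0$. We omit the second argument when $\beta=\beta^*$. Differentiation gives
$$\nabla\mathcal L(\beta)=-\frac1n\sum_i\int\{Z_i-\bar Z(\cdot,\beta)\}\,dN_i,\qquad \nabla^2\mathcal L(\beta)=\frac1n\int\big\{\overline{Z^{\otimes2}}(\cdot,\beta)-\bar Z(\cdot,\beta)^{\otimes2}\big\}\,dN_\bullet. \tag{2.2}$$
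The last integrand is the covariance matrix of the $Z_i$ over the risk set, so $\mathcal L$ is convex. The third derivative of $\mathcal L$ has the same form, with mixed third central moments in place of covariances.

## 3 Decorrelated Test Statistics

We recall the construction of Fang, Ning and Liu (2014). Partition $\beta=(\alpha,\theta)$ with $\alpha\in\mathbb R$, and consider $H_0:\alpha^*=0$. Let
$$w^*=H_{\theta\theta}^{*-1}H^*_{\theta\alpha},\qquad v^*=(1,-w^*),\qquad H_{\alpha|\theta}=H^*_{\alpha\alpha}-H^*_{\alpha\theta}w^*,$$
so that
$$H^*v^*=(H_{\alpha|\theta},0,\dots,0). \tag{3.1}$$
The vector $w^*$ is estimated by any solution of
$$\widehat w\in\operatorname{argmin}\big\{\|w\|_1:\ \|\nabla^2_{\theta\alpha}\mathcal L(\widehat\beta)-\nabla^2_{\theta\theta}\mathcal L(\widehat\beta)w\|_\infty\le\lambda'\big\}. \tag{3.2}$$
With $\widehat v=(1,-\widehat w)$, the decorrelated score, the estimated information and the one-step estimator are
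$$\widehat U(\beta)=\widehat v^T\nabla\mathcal L(\beta),\qquad \widehat H_{\alpha|\theta}=\frac{\partial\widehat U}{\partial\alpha}(\widehat\beta),\qquad \widetilde\alpha=\widehat\alpha-\widehat H_{\alpha|\theta}^{-1}\widehat U(\widehat\beta).$$
The score, Wald and partial likelihood ratio statistics are
$$\widehat S_n=n\widehat H_{\alpha|\theta}^{-1}\widehat U(0,\widehat\theta)^2,\qquad \widehat W_n=n\widehat H_{\alpha|\theta}\widetilde\alpha^2,\qquad \widehat L_n=2n\{\mathcal L(0,\widehat\theta)-\mathcal L(\widetilde\alpha,\widehat\theta-\widetilde\alpha\widehat w)\}.$$

## 4 Asymptotic Properties

The assumptions are numbered as in Fang, Ning and Liu (2014). That paper takes $\|\beta^*\|_0$ and $\|w^*\|_0$ to be of the same order. We let $s\ge1$ be an upper bound for both.

**Assumption 4.1.** Almost surely, $|X_i(t)^T\beta^*|\le B$ for all $i$ and $t$, where $B$ is a constant.

**Assumption 4.2.** Almost surely, $|X_{i,2:d}(t)^Tw^*|\le B$ for all $i$ and $t$.

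**Assumption 4.3.** The smallest eigenvalue of $H^*$ is at least $C_h>0$. In particular, $H_{\alpha|\theta}=v^{*T}H^*v^*\ge C_h$.

The tuning parameters have the usual orders, with sufficiently large leading constants:
$$\lambda\asymp r,\qquad\lambda'\asymp sr,\qquad\lambda\ge C_0r,\qquad\lambda'\ge C_0s\lambda. \tag{4.1}$$
The constant $C_0$ is specified in the proof and depends only on $C_\tau,C_X,B$ and $C_h$.

**Theorem 4.4.** Suppose that Assumptions 2.1 and 4.1–4.3 and condition (4.1) hold, and that $n^{-1/2}s^2\log d=o(1)$. If $\alpha^*=0$, then
$$\sqrt n\,\widehat U(0,\widehat\theta)=\sqrt n\,v^{*T}\nabla\mathcal L(\beta^*)+\mathcal O_{\mathbb P}\Big(\frac{s^2\log d}{\sqrt n}\Big)\qquad\text{and}\qquad \frac{\sqrt n\,\widehat U(0,\widehat\theta)}{H_{\alpha|\theta}^{1/2}}\xrightarrow{d}N(0,1).$$

We standardize because $H_{\alpha|\theta}$ may depend on $n$. When it does not, the conclusion reads $\sqrt n\,\widehat U(0,\widehat\theta)\xrightarrow{d}N(0,H_{\alpha|\theta})$. The same proof gives the confidence interval and all three tests.

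**Corollary 4.5.** Under the conditions of Theorem 4.4, but for any value of $\alpha^*$,
$$\widehat H_{\alpha|\theta}-H_{\alpha|\theta}=\mathcal O_{\mathbb P}(s^2r)\qquad\text{and}\qquad (nH_{\alpha|\theta})^{1/2}(\widetilde\alpha-\alpha^*)\xrightarrow{d}N(0,1).$$
If $\alpha^*=0$, then $\widehat S_n$, $\widehat W_n$ and $\widehat L_n$ differ by $o_{\mathbb P}(1)$ and converge in distribution to $\chi_1^2$.

**Remark 4.6.** Theorem 4.4 contains Theorem 4.4 of Fang, Ning and Liu (2014), which also assumes a compatibility condition (their Assumption 2.2) and $n^{-1/2}s^3\log d=o(1)$. That paper states only the orders of $\lambda$ and $\lambda'$, but its proof needs large leading constants as well. The Lasso bound it imports requires $\lambda$ to dominate $\|\nabla\mathcal L(\beta^*)\|_\infty$, and its Lemma C.8 requires $w^*$ to be feasible in (3.2). Condition (4.1) makes this convention explicit.

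**Remark 4.7.** Uniform convergence in time can fail under these assumptions. Add to any design a covariate with coefficient zero, whose values on the intervals $(\tau/(k+1),\tau/k]$, $k\ge1$, are i.i.d. fair signs independent of everything else. The assumptions persist. Almost surely, all $n$ subjects have sign $+1$ on one of these intervals, so $\sup_t\|\bar Z(t)\|_\infty\ge1$ whenever someone is at risk at time $\tau$. A proof through a uniform law therefore needs an extra condition on the covariate paths. Ours needs none.

## 5 Discussion

The dependence created by the risk sets enters the proof through a single random variable, denoted by $D$ below, which is bounded by a computation at one fixed time. Apart from (2.1), the only probabilistic results we quote are Hoeffding's lemma, with its usual tail bound, and the Lindeberg theorem for bounded i.i.d. summands.

The cancellation uses the true intensity, so the argument is specific to a correctly specified model. We do not claim that the condition $s^2\log d=o(\sqrt n)$ is optimal. It reflects the prescribed choice $\lambda'\asymp sr$, and Kong et al. (2021) allow larger sparsity with a nodewise Lasso in place of (3.2). We have not revisited inference on the baseline hazard function.

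## A Proofs in Section 4

Put $c_0=C_\tau e^{-B}$. By Assumption 4.1 and the relation $1\ge\mathbb EN_1(\tau)=\int\mathbb E\rho_1\,d\Lambda_0$,
$$\rho_i(t)\le e^B,\qquad\mathbb E\rho_1(t)\ge c_0,\qquad\Lambda_0(\tau)\le1/c_0. \tag{A.1}$$

We treat $v^*$ as one more coordinate direction. Let $\mathcal A$ consist of $v^*$ and the $d$ coordinate vectors, and define the norm
$$\|a\|_{\mathcal A}=\min_{c\in\mathbb R}\big(|c|+\|a-cv^*\|_1\big).$$
Then $\|a\|_{\mathcal A}\le\|a\|_1$ and $\|v^*\|_{\mathcal A}\le1$. Since $Z_1(t)=\mathbb E[\rho_2(t)\{X_1(t)-X_2(t)\}\mid X_1]/\mathbb E\rho_2(t)$, Assumptions 2.1 and 4.2 give, almost surely,
$$|a^TZ_i(t)|\le K\|a\|_{\mathcal A}\quad\text{for all }a,i,t,\qquad\text{where }K=C_X+2B. \tag{A.2}$$

The next lemma collects the three probabilistic inputs.

**Lemma A.1.** Suppose that Assumptions 2.1 and 4.1–4.3 hold and $r\to0$. There is a constant $C_1$, depending only on $C_\tau,C_X$ and $B$, such that with probability tending to one,
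$$\|\nabla\mathcal L(\beta^*)\|_\infty\le C_1r \tag{A.3}$$
and, for all $a,b,\beta\in\mathbb R^d$,
$$|a^T\{\nabla^2\mathcal L(\beta)-H^*\}b|\le C_1\big(r+\|\beta-\beta^*\|_{\mathcal A}\big)\|a\|_{\mathcal A}\|b\|_{\mathcal A}. \tag{A.4}$$
Moreover, $T_n=(n/H_{\alpha|\theta})^{1/2}\,v^{*T}\nabla\mathcal L(\beta^*)\xrightarrow{d}N(0,1)$.

*Proof.* Let $f_i$ be the vector with entries $a^TZ_i$ and $a^T(Z_i^{\otimes2}-V)b$ for $a,b\in\mathcal A$. It has $\mathcal O(d^2)$ entries, each bounded by $K+2K^2$. The definitions of $Z_i$ and $V$ give $\mathbb E\{\rho_1(t)f_1(t)\}=0$. By Lemma B.1, with probability tending to one,
$$D=\frac1n\int\|\bar f\|_\infty\,dN_\bullet\le Cr .$$
Write (2.2) at $\beta^*$ as
$$
\begin{aligned}
-\nabla\mathcal L(\beta^*)&=\frac1n\sum_i\int Z_i\,dN_i-\frac1n\int\bar Z\,dN_\bullet,\\
\nabla^2\mathcal L(\beta^*)&=\frac1n\sum_i\int V\,dN_i+\frac1n\int\big(\overline{Z^{\otimes2}-V}-\bar Z^{\otimes2}\big)\,dN_\bullet,
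\end{aligned}
$$
and evaluate these linear and bilinear forms at elements of $\mathcal A$. The second terms are at most $D$ and $(1+K)D$ in absolute value. The first terms are averages of i.i.d. variables bounded by $K$ and $K^2$. Their means are $0$, by (2.1), and $a^TH^*b$. By Hoeffding's inequality (B.1) and a union bound, they all lie within $3Kr$ and $3K^2r$ of their means with probability $1-\mathcal O(d^{-5/2})$.

This proves (A.3) and, by bilinearity, (A.4) at $\beta=\beta^*$. By (A.2), the third derivative of $\mathcal L$ in directions $a,b,c$ is everywhere bounded by $(2K)^3\|a\|_{\mathcal A}\|b\|_{\mathcal A}\|c\|_{\mathcal A}$. Taking $c=\beta-\beta^*$ extends (A.4) to all $\beta$.

Finally, since $\sum_i\rho_i(Z_i-\bar Z)=0$,
$$-\sqrt n\,v^{*T}\nabla\mathcal L(\beta^*)=\frac1{\sqrt n}\sum_i\int v^{*T}Z_i\,dM_i-\frac1{\sqrt n}\sum_i\int v^{*T}\bar Z\,dM_i .$$
By (2.1), the last term has second moment $n^{-1}\mathbb E\int(v^{*T}\bar Z)^2\,dN_\bullet\le K\,\mathbb ED$. This tends to zero because $D$ is bounded and $o_{\mathbb P}(1)$. The integrals in the first sum are i.i.d. and bounded by $K(1+e^B/c_0)$. By (2.1), they have mean zero and variance $v^{*T}H^*v^*=H_{\alpha|\theta}\ge C_h$. The Lindeberg theorem gives the limit of $T_n$. $\square$

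*Proof of Theorem 4.4.* We argue deterministically on the event where (A.3) and (A.4) hold, with $n$ large. Define
$$R=100s\lambda/C_h,\qquad\mathcal B=\{\beta:\|\beta-\beta^*\|_1\le R\},\qquad\varepsilon=C_1(r+R).$$
Take $C_0=\max(2C_1,\ 1/2+100C_1/C_h)$ in (4.1). Then $\|\nabla\mathcal L(\beta^*)\|_\infty\le\lambda/2$ and $\varepsilon\le\lambda'$. Also $s\varepsilon=\mathcal O(s^2r)=o(1)$.

Suppose that $\|u_{\mathcal S^c}\|_1\le3\|u_{\mathcal S}\|_1$ for some set $\mathcal S$ with $|\mathcal S|\le s$. Then $\|u\|_1^2\le16s\|u\|_2^2$, so (A.4) gives
$$u^T\nabla^2\mathcal L(\beta)u\ge C_h\|u\|_2^2-\varepsilon\|u\|_1^2\ge\frac{C_h}{32s}\|u\|_1^2\qquad\text{for all }\beta\in\mathcal B. \tag{A.5}$$
We apply this bound to both estimators.

*The Lasso.* Let $u=\kappa(\widehat\beta-\beta^*)$, where $\kappa$ is the largest number in $(0,1]$ with $\|u\|_1\le R$. By convexity, the penalized loss at $\beta^*+u$ is at most its value at $\beta^*$. With $\mathcal S$ the support of $\beta^*$, Taylor's theorem gives a point $\beta'\in\mathcal B$ such that
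$$0\le u^T\nabla^2\mathcal L(\beta')u\le-2u^T\nabla\mathcal L(\beta^*)+2\lambda\big(\|\beta^*\|_1-\|\beta^*+u\|_1\big)\le\lambda\big(3\|u_{\mathcal S}\|_1-\|u_{\mathcal S^c}\|_1\big).$$
Thus (A.5) applies and yields $\|u\|_1\le96s\lambda/C_h<R$. Hence $\kappa=1$, and $\widehat\beta\in\mathcal B$.

*The Dantzig selector.* By (3.1) and (A.4), the last $d-1$ entries of $\nabla^2\mathcal L(\widehat\beta)v^*$ are bounded by $\varepsilon\le\lambda'$. So $w^*$ is feasible in (3.2), and $\|\widehat w\|_1\le\|w^*\|_1$. Therefore $h=\widehat v-v^*$ satisfies $\|h_{\mathcal S^c}\|_1\le\|h_{\mathcal S}\|_1$, where $\mathcal S$ is now the support of $(0,w^*)$. Since $h_1=0$, feasibility of $\widehat w$ and $w^*$ gives $h^T\nabla^2\mathcal L(\widehat\beta)h\le2\lambda'\|h\|_1$. By (A.5),
$$\|h\|_1\le64s\lambda'/C_h=\mathcal O(s^2r)=o(1),\qquad\text{and so}\qquad\|\widehat v\|_{\mathcal A}\le2. \tag{A.6}$$

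*The score.* The gradient of $\widehat U$ is $\nabla^2\mathcal L(\beta)\widehat v$. At $\widehat\beta$, its first entry is $\widehat H_{\alpha|\theta}$ and the others are bounded by $\lambda'$. By (A.4) and (A.6), on $\mathcal B$ it stays within $2\varepsilon$ of $H^*\widehat v$ in the $\ell_\infty$ norm, and hence within $4\varepsilon$ of its value at $\widehat\beta$. Integrating it from $\beta^*$ to any $\beta=(\alpha,\theta)\in\mathcal B$ gives
$$\big|\widehat U(\beta)-v^{*T}\nabla\mathcal L(\beta^*)-\widehat H_{\alpha|\theta}(\alpha-\alpha^*)\big|\le\|h\|_1\|\nabla\mathcal L(\beta^*)\|_\infty+(\lambda'+4\varepsilon)R=\mathcal O(s^2r^2). \tag{A.7}$$

So far we have not used the null hypothesis. If $\alpha^*=0$, then $(0,\widehat\theta)\in\mathcal B$, and (A.7) at this point is the stated expansion. Since $\sqrt n\,s^2r^2=n^{-1/2}s^2\log d\to0$, the normal limit follows from that of $T_n$. $\square$

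*Proof of Corollary 4.5.* By (A.2), $H_{\alpha|\theta}$ and the entries of $H^*$ are bounded by $K^2$. On the event used above, (3.1), (A.4) and (A.6) give
$$|\widehat H_{\alpha|\theta}-H_{\alpha|\theta}|\le2\varepsilon+K^2\|h\|_1=\mathcal O(s^2r).$$
Taking $\beta=\widehat\beta$ in (A.7) then gives $(nH_{\alpha|\theta})^{1/2}(\widetilde\alpha-\alpha^*)=-T_n+o_{\mathbb P}(1)$.

Now let $\alpha^*=0$. By the above, $\widehat S_n$ and $\widehat W_n$ both equal $T_n^2+o_{\mathbb P}(1)$. The function $\ell(x)=\mathcal L\{(0,\widehat\theta)+x\widehat v\}$ has $\ell'(0)=\widehat U(0,\widehat\theta)$. By (A.4), (3.1) and (A.6), uniformly over $|x|\le|\widetilde\alpha|$,
$$\ell''(x)=\widehat v^TH^*\widehat v+o_{\mathbb P}(1)=H_{\alpha|\theta}+h^TH^*h+o_{\mathbb P}(1)=H_{\alpha|\theta}+o_{\mathbb P}(1).$$
Hence
$$\widehat L_n=-2n\widetilde\alpha\,\widehat U(0,\widehat\theta)-n\widetilde\alpha^2\{H_{\alpha|\theta}+o_{\mathbb P}(1)\}=T_n^2+o_{\mathbb P}(1).\qquad\square$$

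**Remark A.2.** The limit laws also hold when $d\ge2$ stays bounded. Lemmas A.1 and B.1 use $d$ only as a diverging upper bound on the dimension, so they then hold with $r=(n^{-1}\log n)^{1/2}$. With $s=d$, inequality (A.5) holds for every $u$. Thus no cone condition is needed, and (3.2) is feasible once $\widehat\beta\in\mathcal B$, because the Hessian is invertible there. The same estimates apply with $\lambda$ and $\lambda'$ replaced by their upper bounds $C_0r$ and $C_0^2sr$, and the error in (A.7) is $\mathcal O(n^{-1}\log n)$. An arbitrary sequence of dimensions is handled by passing to subsequences.

## B Technical Lemma

Hoeffding's lemma and inequality (Hoeffding, 1963) state that, for i.i.d. variables with $|\xi_i|\le b$ and any $x>0$,
$$\mathbb Ee^{x\xi_1}\le\exp\big(x\,\mathbb E\xi_1+x^2b^2/2\big),\qquad\mathbb P\Big(\Big|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big|>bx\Big)\le2e^{-nx^2/2}. \tag{B.1}$$

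**Lemma B.1.** Suppose that Assumption 4.1 holds and $r\to0$. Let $f_1,\dots,f_n$ be predictable processes in $\mathbb R^m$, with $m=\mathcal O(d^2)$, such that the pairs $(\rho_i,f_i)$ are i.i.d. Suppose that $\|f_i(t)\|_\infty\le L$ for a constant $L$, and that $\mathbb E\{\rho_1(t)f_1(t)\}=0$, for every $t$. Then there is a constant $C$, depending only on $L,B$ and $C_\tau$, such that with probability tending to one,
$$\frac1n\int\|\bar f(t)\|_\infty\,dN_\bullet(t)\le Cr .$$

*Proof.* Put $b=e^B(L+1)$ and $\gamma=(3+b^2/2)/c_0$, and take $n$ so large that $\gamma r\le1$. Since $N_\bullet(\tau)\le n$, the quantity to be bounded is at most $\gamma r+G$, where
$$G=\frac1n\int\big(\|\bar f\|_\infty-\gamma r\big)_+\,dN_\bullet .$$
The integrand is bounded and predictable, so by (2.1) we may replace $dN_\bullet$ with $\sum_i\rho_i\,d\Lambda_0$ under the expectation. The factor $\sum_i\rho_i$ cancels the denominator of $\bar f$, which gives
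$$\mathbb EG=\int\mathbb E\max_{j\le m,\ \sigma=\pm1}\{A_{j\sigma}(t)\}_+\,d\Lambda_0(t),\qquad A_{j\sigma}(t)=\frac1n\sum_i\rho_i(t)\{\sigma f_{ij}(t)-\gamma r\}.$$
Fix $t,j$ and $\sigma$. By (A.1), the summands are i.i.d., are bounded by $b$, and have mean at most $-\gamma c_0r$. Using $y_+\le e^y$, Hoeffding's lemma with $x=r$, and $nr^2=\log d$, we obtain
$$\mathbb E\{A_{j\sigma}(t)\}_+\le\frac{\mathbb Ee^{nrA_{j\sigma}(t)}}{nr}\le\frac{\exp\{-(\gamma c_0-b^2/2)nr^2\}}{nr}=\frac r{d^3\log d}.$$
Summing over $j$ and $\sigma$ and integrating gives $\mathbb EG\le2mr/(c_0d^3\log d)=o(r)$. By Markov's inequality, the claim holds with $C=\gamma+1$. $\square$

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10**, 1100–1120.

Bayle, P., Fan, J. and Lou, Z. (2023). Communication-efficient distributed estimation and inference for Cox's model. arXiv:2302.12111.

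Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* **34**, 187–220.

Fan, Y., Gao, L., Li, D. and Lv, J. (2026). HSCI: Neyman-orthogonal causal inference under high-dimensional proportional hazards. arXiv:2606.14132.

Fang, E. X., Ning, Y. and Liu, H. (2014). Testing and confidence intervals for high dimensional proportional hazards model. arXiv:1412.5158. Journal version: *J. R. Stat. Soc. B* **79** (2017), 1415–1437. Numbering and comparisons in this paper refer to the 2014 version.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis*. Wiley.

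Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41**, 1142–1165.

Kong, S., Yu, Z., Zhang, X. and Cheng, G. (2021). High-dimensional robust inference for Cox regression models using desparsified Lasso. *Scand. J. Stat.* **48**. arXiv:1811.00535.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* **45**, 158–195.

van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* **36**, 614–645.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* **3**, 1360–1392.

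Xia, L., Nan, B. and Li, Y. (2023). Statistical inference for Cox proportional hazards models with a diverging number of covariates. *Scand. J. Stat.* **50**. arXiv:2106.03244.

Yu, Y., Bradic, J. and Samworth, R. J. (2021). Confidence intervals for high-dimensional Cox models. *Statist. Sinica* **31**. arXiv:1803.01150.
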